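# Performance bounds of diffusion LMS filters with heavy-tailed gaps in excitation and connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well the diffusion normalized least mean-square filter tracks a time-varying parameter. The combination matrices are random and doubly stochastic, with self-weights bounded below, and they may depend on the data. We assume that a window of length $h$ fails to be jointly exciting with probability $O(h^{-a})$ and fails to mix the network with probability $O(h^{-b})$. The filter then need not be exponentially stable. Suppose that the disturbances have partial sums of order $\sqrt h$ in $L_r$, $r\ge2$. We prove that the asymptotic $L_p$ tracking error is $O(\sqrt\mu+\gamma/\sqrt\mu)$, where $\mu\in(0,1]$ is the step-size and $\gamma$ the speed of variation, provided that
$$\frac1p-\frac1r>\frac34\Big(\frac1a+\frac2{\min\{a,b\}}\Big).$$
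The threshold is exact over this class: if $p<r$ and the inequality fails, there are admissible networks and signals for which the $L_p$ error is unbounded at every such step-size. Exact thresholds are also found for martingale and long-memory disturbances. On a fixed connected network under the usual conditional excitation condition, the result removes the factor $\log(1/\mu)$ from the bound of Chen, Liu and Guo and lowers the required moment order from $2p$ to any $r>p$ with $r\ge2$.

**Keywords** distributed adaptive filters, LMS, polynomial stability, cooperative excitation, random networks, tracking error

## 1 Introduction

In a diffusion adaptive filter, each sensor averages the estimates of its neighbors and corrects the average with its own measurement [1, 2]. A network can in this way track a parameter that none of its sensors can identify alone. When the regressors come from a feedback system they are neither independent nor stationary, and the analysis has to deal with products of dependent, non-commuting random matrices.

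For a single filter, Guo [3] introduced a conditional excitation condition that makes these products decay exponentially, and Guo and Ljung [4] developed the corresponding performance analysis. Chen, Liu and Guo [5] gave a cooperative version for the diffusion least mean-square (DLMS) algorithm on a fixed undirected graph. Their Theorem 2 states that, for weakly dependent disturbances with $2p$ moments, the $L_p$ tracking error is
$$O\Big(\Big[\sqrt\mu+\frac{\gamma}{\sqrt\mu}\Big]\log\frac1\mu\Big)$$
plus an exponentially decaying transient. They asked for a further relaxation of the excitation assumption.

Later work has gone in two directions. The first concerns the signals. Xie and Guo [6, 7] allowed the conditional information to accumulate over several steps, and studied the necessity of this condition for exponential stability under additional dependence assumptions. The second concerns networks and algorithms. Random graphs are treated in [8] for a constant parameter, and Markovian switching graphs in [9] for forgetting-factor least squares. Momentum LMS is treated in [10]. Gan, Chen and Wang [11] recently obtained a mean-square bound without a logarithm for a consensus filter with compressed communication. They assume martingale disturbances, a fixed graph, and an almost sure lower bound on the conditional information.

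These tracking bounds rest on exponential forgetting. It fails as soon as the periods without informative data have a power-law tail, and long communication outages cause the same difficulty. It is then no longer clear which moments of the error are bounded, or how they depend on the step-size.

In this paper we answer both questions for DLMS with doubly stochastic weights and self-weights bounded below. Our excitation and connectivity assumptions each bound the unconditional probability that one window is bad. They impose no independence or mixing between different windows, or between the network and the signals. We prove a bound without a logarithm above an explicit threshold on the exponents, and show by examples that the threshold is exact, including its boundary. We also show that a polynomial excitation condition is necessary, for every regressor process, if an independent random walk is to be tracked. The threshold appears to be new even for one sensor.

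Several ingredients have predecessors. For deterministic gradient flows, the worst decay rate under persistent excitation is classical as a lower bound, and Chitour, Mason and Prandi [12] proved it optimal. Our Lemma 2 is a network version of that lower bound, and our examples use the freezing effect discussed in [12]. Summation by parts against weakly dependent noise is used in [4, 5]. The bounded total variation of averaging dynamics is known from [13, 14]. The main new step is Lemma 4, which compares the filter with pure averaging on blocks of a suitable length and produces the coefficient $3/4$.

Section 2 states the results. Sections 3 and 4 prove the stability lemma and the tracking bound, Section 5 proves sharpness, and Section 6 treats necessity and the conditional excitation condition. Section 7 concludes.

## 2 The main results

### 2.1 Problem formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The vector of $n$ ones is $\mathbf 1$, and $J=\frac1n\mathbf 1\mathbf 1^\top\otimes I_m$. For $x=\mathrm{col}\{x^1,\dots,x^n\}\in\mathbb R^{mn}$, put $x^\perp=x-Jx$ and $\bar x=n^{-1/2}\sum_ix^i$, so that $\|x\|^2=\|x^\perp\|^2+\|\bar x\|^2$. Intervals $[s,t)$ consist of nonnegative integers. The letters $c,C$ denote positive constants that may change from line to line.

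A parameter $\theta_k\in\mathbb R^m$ is observed by $n$ sensors:
$$\theta_k=\theta_{k-1}+\gamma\omega_k,\qquad y_k^i=(\varphi_k^i)^\top\theta_k+v_k^i ,$$
where $\gamma\ge0$. Given random doubly stochastic matrices $A_k=(a_{ij}(k))$ and a step-size $\mu\in(0,1]$, the combine-then-adapt DLMS algorithm is
$$\vartheta_k^i=\sum_{j=1}^na_{ij}(k)\hat\theta_k^j,\qquad \hat\theta_{k+1}^i=\vartheta_k^i+\mu\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big(y_k^i-(\varphi_k^i)^\top\vartheta_k^i\big).$$
Set
$$\widetilde\Theta_k=\mathrm{col}\{\hat\theta_k^i-\theta_k\},\quad V_k=\mathrm{col}\{v_k^i\},\quad W_k=\mathbf 1\otimes\omega_k,\quad \boldsymbol A_k=A_k\otimes I_m,$$
$$L_k=\mathrm{diag}\Big\{\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\Big\},\qquad F_k^i=\frac{\varphi_k^i(\varphi_k^i)^\top}{1+\|\varphi_k^i\|^2},\qquad F_k=\mathrm{diag}\{F_k^i\}.$$
The error then satisfies
$$\widetilde\Theta_{k+1}=(I-\mu F_k)\boldsymbol A_k\widetilde\Theta_k+\mu L_kV_k-\gamma W_{k+1}.\tag{1}$$

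### 2.2 Definitions and assumptions

**Definition 1.** The transition matrix, the averaging matrix and the information matrix of $[s,t)$ are
$$\Phi(t,s)=(I-\mu F_{t-1})\boldsymbol A_{t-1}\cdots(I-\mu F_s)\boldsymbol A_s,$$
$$\Pi(t,s)=\boldsymbol A_{t-1}\cdots\boldsymbol A_s,\qquad G(t,s)=\frac1n\sum_{k=s}^{t-1}\sum_{i=1}^nF_k^i ,$$
with $\Phi(s,s)=\Pi(s,s)=I$.

We have $0\le F_k\le I$, $\|\boldsymbol A_k\|\le1$ and $\boldsymbol A_kJ=J\boldsymbol A_k=J$. Hence $\Phi(t,s)$, $\Pi(t,s)$ and $\Pi(t,s)-J$ have norm at most one.

**Definition 2.** The network is *fixed and connected* if $A_k\equiv A$, where $A$ is deterministic, doubly stochastic and irreducible, with positive diagonal.

**Assumption 1** (Connectivity). Each $A_k$ is doubly stochastic with $a_{ii}(k)\ge\eta>0$. There are $\rho\in(0,1)$, $K\ge1$ and $b>0$ such that
$$P\big(\|\Pi(k+h,k)-J\|>\rho\big)\le Kh^{-b},\qquad k\ge0,\ h\ge1 .$$

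**Remark 1.** A fixed connected network has $\|A\otimes I_m-J\|<1$, so it satisfies Assumption 1 for every $b$. More generally, suppose that all positive weights are at least $\eta$. If the union of the graphs over a window is strongly connected, then $\|\Pi-J\|^2\le1-\eta/(2n^2)$ on that window, whatever its length [15]. In this case it suffices to bound the probability that the union is not strongly connected.

**Assumption 2** (Polynomial cooperative excitation). There are $\delta>0$, $K\ge1$ and $a>0$ such that
$$P\big(\lambda_{\min}(G(k+h,k))<\delta\big)\le Kh^{-a},\qquad k\ge0,\ h\ge1 .$$

**Remark 2.** Take a stationary renewal process whose gaps exceed $h$ with probability of order $h^{-a-1}$. Suppose that the sensors jointly supply information at least $\delta I_m$ at each renewal, and that all regressors vanish at other times. Then Assumption 2 holds. However, $\|\Phi(k+h,k)\|=1$ with probability at least $ch^{-a}$, so no condition implying $L_p$-exponential stability can hold.

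We consider two classes of disturbances. In both, $2\le r<\infty$ and $\|\widetilde\Theta_0\|_r<\infty$.

**Assumption 3** (Dependent disturbances). For some $H\in[1/2,1]$ and all $s<t$,
$$\Big\|\sum_{k=s}^{t-1}L_kV_k\Big\|_r\le\sigma_v(t-s)^H,\qquad \Big\|\sum_{k=s}^{t-1}W_{k+1}\Big\|_r\le\sigma_w(t-s)^H .$$

**Assumption 3′** (Martingale disturbances). There is a filtration $\{\mathcal F_k\}$ such that $A_k$ and $\varphi_k^i$ are $\mathcal F_k$-measurable, while $L_kV_k$ and $W_{k+1}$ are $\mathcal F_{k+1}$-measurable with zero mean given $\mathcal F_k$. Moreover $\|L_kV_k\|_r\le\sigma_v$ and $\|W_{k+1}\|_r\le\sigma_w$. In this case we put $H=1/2$.

**Remark 3.** With $H=1/2$, Assumption 3 describes the class $\mathcal M_r$ of [4, 5]. Larger values of $H$ allow long memory, and $H=1$ requires only bounded $r$th moments.

The results are expressed through the exponents
$$\kappa=\frac1a+\frac2{\min\{a,b\}},\qquad \Delta=\frac1p-\frac1r,\qquad \nu=\begin{cases}(1+H)/2&\text{under Assumption 3},\\ 1/2&\text{under Assumption 3′}.\end{cases}$$

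### 2.3 The main theorems

The following lemma takes the place of exponential stability.

**Lemma 1.** Under Assumptions 1 and 2, for all $\mu\in(0,1]$, $q\ge1$ and $s\le t$,
$$\mathbb E\|\Phi(t,s)\|^q\le C\,\big(1+\mu(t-s)\big)^{-1/\kappa},$$
where $C$ depends only on $\rho,\delta,K,a,b$.

**Theorem 1.** Let Assumptions 1 and 2 hold, together with Assumption 3 or 3′. Let $p\ge1$ satisfy
$$\Delta>\nu\kappa.\tag{2}$$
Then, for all $\mu\in(0,1]$, $\gamma\ge0$ and $k\ge0$,
$$\|\widetilde\Theta_k\|_p\le C\Big[\sigma_v\mu^{1-H}+\frac{\gamma\sigma_w}{\mu^{H}}+(1+\mu k)^{-\Delta/\kappa}\|\widetilde\Theta_0\|_r\Big],\tag{3}$$
where $C$ depends only on $n,\eta,\rho,\delta,K,a,b,p,r,H$.

Condition (2) cannot be weakened.

**Theorem 2.** Choose Assumption 3 with any $H\in[1/2,1]$, or Assumption 3′. Let $a,b>0$, $2\le r<\infty$ and $1\le p<r$ satisfy $\Delta\le\nu\kappa$. Then there are weights and signals with $n=3$, $m=2$, $V_k\equiv0$ and $\widetilde\Theta_0=0$ that satisfy Assumptions 1 and 2 and the chosen assumption, and for which
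$$\sup_k\|\widetilde\Theta_k\|_p=\infty\qquad\text{for every }\mu\in(0,1]\text{ and }\gamma>0 .$$
If $b\ge a$, such signals exist on every fixed connected network with any $n\ge1$.

**Remark 4.** On a fixed connected network with $\mathcal M_r$ disturbances, (2) reads $1/p-1/r>9/(4a)$. For example, a mean-square bound for $\mathcal M_4$ disturbances is guaranteed exactly when $a>9$. For martingale disturbances with four moments it is guaranteed exactly when $a>6$.

The order $\sqrt\mu+\gamma/\sqrt\mu$ is also optimal. For $n=m=1$, $\varphi_k\equiv1$ and independent standard Gaussian $v_k,\omega_k$, the limiting error is Gaussian with variance $(\mu^2/4+\gamma^2)/(\mu-\mu^2/4)$.

Theorem 2 concerns the worst case over a class. The next result applies to each individual process. By the *random walk test* we mean (1) with $V_k\equiv0$, $\widetilde\Theta_0=0$, $\gamma=1$, and $\omega_k$ i.i.d. standard Gaussian, independent of the weights and regressors.

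**Theorem 3.** Fix any process of regressors and doubly stochastic weights, and let $p\ge1$. If $\sup_k\|\widetilde\Theta_k\|_p<\infty$ in the random walk test for some $\mu\in(0,1]$, then Assumption 2 holds with $a=p/2$.

If Assumption 1 holds for every $b$, the following are therefore equivalent.

(i) Assumption 2 holds for every $a>0$.

(ii) Whenever Assumption 3 holds and $1\le p<r$, we have $\limsup_k\|\widetilde\Theta_k\|_p\le C(\sigma_v\mu^{1-H}+\gamma\sigma_w\mu^{-H})$, with $C$ independent of $\mu\in(0,1]$ and $\gamma$.

(iii) For some $\mu\in(0,1]$, the error in the random walk test is bounded in $L_p$ for every finite $p$.

Finally we return to the conditional excitation condition of [6, 7], in the form of [9, Assumption 4.2]. It requires regressors adapted to a filtration $\{\mathcal F_k\}$, an integer $h\ge1$, and constants $M\ge1$ and $\lambda\in(0,1)$ such that, for all $i\ge0$ and $N\ge1$,
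$$\mathbb E\prod_{j=i}^{i+N-1}(1-\lambda_j)\le M\lambda^N,\qquad \lambda_j=\lambda_{\min}\Big(\mathbb E\Big[\frac{G(jh+h+1,\,jh+1)}{1+h}\,\Big|\,\mathcal F_{jh}\Big]\Big).\tag{4}$$

**Corollary 1.** Let the network be fixed and connected, and let (4) and Assumption 3 hold with $H=1/2$. For every $1\le p<r$ there are $C,c>0$ such that, for all $\mu\in(0,1]$, $\gamma\ge0$ and $k\ge0$,
$$\|\widetilde\Theta_k\|_p\le C\Big[\sigma_v\sqrt\mu+\frac{\gamma\sigma_w}{\sqrt\mu}+e^{-c\mu k}\|\widetilde\Theta_0\|_r\Big].$$

**Remark 5.** The condition in [5] is (4) with $h=1$ and with $\lambda_j$ multiplied by a positive constant. Such a factor is immaterial for sequences bounded away from one. Indeed, $e^{-Cx}\le1-x\le e^{-x}$ on their range, and Jensen's inequality allows the constant in the exponent to be changed. The sequence in [5] is bounded away from one except in the degenerate case where $m=1$ and $A=\mathbf 1\mathbf 1^\top/n$. Outside that case, Corollary 1 with $r=2p$ is Theorem 2 of [5] without the logarithm.

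## 3 Proof of Lemma 1

We begin with a deterministic estimate for one window.

**Lemma 2.** Let $h=t-s\ge1$ and $\|\Pi(t,s)-J\|\le\rho<1$. There is $c>0$, depending only on $\rho$, such that for all $x$,
$$\|x\|^2-\|\Phi(t,s)x\|^2\ge\frac{c\mu}{(1+\mu h)^2}\Big(h\|x^\perp\|^2+\bar x^\top G(t,s)\bar x\Big).\tag{5}$$
In particular, $\|\Phi(t,s)\|^2\le1-c\mu\lambda_{\min}(G(t,s))/(1+\mu h)^2$.

*Proof.* Let $D$ be the left side of (5). Put $x_k=\Phi(k,s)x$, $z_k=\boldsymbol A_kx_k$ and $f_k=\mu F_kz_k$, so that $x_{k+1}=z_k-f_k$. Since $(I-\mu F_k)^2\le I-\mu F_k$,
$$\sum_{k=s}^{t-1}\big(\|x_k\|^2-\|z_k\|^2\big)+\mu\sum_{k=s}^{t-1}z_k^\top F_kz_k\le D.\tag{6}$$
All terms on the left are nonnegative. By the Cauchy–Schwarz inequality, $\Gamma=\sum_k\|f_k\|$ satisfies $\Gamma^2\le\mu hD$.

Let $d=\|x^\perp\|$. The identity $x_k=\Pi(k,s)x-\sum_{j=s}^{k-1}\Pi(k,j+1)f_j$ gives
$$\|z_k^\perp\|\le\|z_k-Jx\|\le d+\Gamma,\qquad \|x_t^\perp\|\le\rho d+\Gamma.\tag{7}$$
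Since $Jz_k=Jx_k$, we have $\|x_k^\perp\|^2-\|z_k^\perp\|^2=\|x_k\|^2-\|z_k\|^2$. Also $\|z_k^\perp\|^2-\|x_{k+1}^\perp\|^2\le2\|z_k^\perp\|\|f_k\|$. Summing these relations and using (6) and (7),
$$d^2-(\rho d+\Gamma)^2\le D+2\Gamma(d+\Gamma).$$
Thus $(1-\rho^2)d^2\le4d\Gamma+3\Gamma^2+D$, and so
$$(d+\Gamma)^2\le C(\Gamma^2+D)\le C(1+\mu h)D.\tag{8}$$
Using (6) and (7) once more,
$$\mu\,\bar x^\top G(t,s)\bar x=\mu\sum_{k=s}^{t-1}(Jx)^\top F_k(Jx)\le2D+2\mu h(d+\Gamma)^2 .$$
By (8), both this quantity and $\mu hd^2$ are at most $C(1+\mu h)^2D$. This proves (5). The last assertion follows because $G(t,s)\le hI_m$. ∎

We shall use the following consequence of Markov's inequality, which we call the *counting bound*. If each of finitely many events has probability at most $\varepsilon$, then the probability that more than half of them occur is at most $2\varepsilon$.

*Proof of Lemma 1.* Since $\|\Phi(t,s)\|\le1$, we may assume that $q=1$ and $\mu N\ge1$, where $N=t-s$.

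Fix $y\ge1$. Let $T=\lceil y^{1/a}\rceil$, and let $h$ be the least multiple of $T$ with $h\ge y^{1/b}$. Then $T\le2y^{1/a}$ and $h\le3y^{1/\min\{a,b\}}$, so
$$h\le Th^2\le18y^\kappa .$$

Call a window of length $h$ *good* if $\|\Pi-J\|\le\rho$ and $\lambda_{\min}(G)\ge\delta h/(2T)$ on it. The second property holds if at least half of its $h/T$ consecutive subwindows of length $T$ have $\lambda_{\min}(G)\ge\delta$. By the counting bound, a window fails to be good with probability at most
$$Kh^{-b}+2KT^{-a}\le3K/y .$$
By Lemma 2, the transition matrix of a good window has norm at most $\exp(-c\mu hy^{-\kappa})$.

The interval $[s,t)$ contains $\lfloor N/h\rfloor$ disjoint windows of length $h$. Outside an event of probability $6K/y$, at least half of them are good. Since $h\lfloor N/h\rfloor\ge N-18y^\kappa$, there are $C_0\ge1$ and $c_0>0$ such that
$$P\big(\|\Phi(t,s)\|>C_0\exp(-c_0\mu Ny^{-\kappa})\big)\le6K/y .$$
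This inequality is trivial for $0<y<1$. Applying it with $y=(\mu N/l)^{1/\kappa}$ for $l=1,2,\dots$, we obtain
$$\mathbb E\|\Phi(t,s)\|\le\sum_{l\ge1}C_0e^{-c_0(l-1)}\cdot6K\Big(\frac l{\mu N}\Big)^{1/\kappa}\le C(\mu N)^{-1/\kappa}.$$
∎

## 4 Proof of Theorem 1

Put $e_k=\mu L_kV_k-\gamma W_{k+1}$ and $\sigma=\mu\sigma_v+\gamma\sigma_w$. Define
$$S(t,s)=\sum_{k=s}^{t-1}e_k,\qquad U(t,s)=\sum_{k=s}^{t-1}\Pi(t,k+1)e_k,\qquad Z(t,s)=\sum_{k=s}^{t-1}\Phi(t,k+1)e_k .$$
The first lemma is pathwise. This is what allows the weights to depend on the disturbances.

**Lemma 3.** If the $A_k$ are doubly stochastic with diagonal entries at least $\eta$, then
$$\|U(t,s)\|\le\big(1+2n^{3/2}/\eta\big)\max_{s\le k\le t}\|S(k,s)\| .$$

*Proof.* Let $\mathcal D(x)=\sum_{i,j}\|x^i-x^j\|$, so that $\mathcal D(x)\le2n^{3/2}\|x\|$. Let $y^l=\sum_jq_{lj}x^j$, where $(q_{lj})$ is doubly stochastic and $q_{ll}\ge\eta$. For every $\xi\in\mathbb R^m$,
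$$\|\xi-y^l\|\le\sum_jq_{lj}\|\xi-x^j\|,\qquad\text{hence}\qquad\sum_l\|\xi-y^l\|\le\sum_j\|\xi-x^j\| .$$
For $\xi=y^i$ and $l=i$, the first inequality has left side zero and right side at least $\eta\|y^i-x^i\|$. Keep this surplus and sum over $i$. Then apply the second inequality with $\xi=x^j$. The result is
$$\mathcal D(y)+\eta\|y-x\|\le\sum_{i,j}\|y^i-x^j\|\le\mathcal D(x).\tag{9}$$

For a unit vector $z$, put $z_k=\Pi(t,k)^\top z$. Then $z_k=\boldsymbol A_k^\top z_{k+1}$, so (9) gives $\sum_{k=s}^{t-1}\|z_{k+1}-z_k\|\le2n^{3/2}/\eta$. Summation by parts gives
$$z^\top U(t,s)=z^\top S(t,s)-\sum_{k=s}^{t-1}(z_{k+1}-z_k)^\top S(k,s),$$
and the lemma follows. ∎

We combine this with the dyadic argument behind the Rademacher–Menshov and Móricz inequalities [16]. Let Assumption 3 hold and let $t-s\le\ell$. Each $[s,k)\subset[s,t)$ is a disjoint union of intervals $[s+i2^d,s+(i+1)2^d)$, with at most one for each $d$. For a given $d$, at most $\ell2^{-d}$ such intervals lie in $[s,t)$. Therefore
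$$\|U(t,s)\|_r\le C\sigma\sum_{d\ge0:\,2^d\le\ell}(\ell2^{-d})^{1/r}2^{dH}\le\begin{cases}C\sigma\ell^H,&Hr>1,\\ C\sigma\sqrt\ell\,\log(2\ell),&r=2,\ H=1/2.\end{cases}\tag{10}$$

The next lemma bounds the response of the filter over a finite horizon. It uses no excitation.

**Lemma 4.** Let Assumption 1 hold, let $R\ge1$, and let $0\le t-s\le R/\mu$.

(i) Under Assumption 3 with $Hr>1$, we have $\|Z(t,s)\|_r\le C\sigma\mu^{-H}R^{(1+H)/2}$.

(ii) Under Assumption 3 with $r=2$ and $H=1/2$, suppose that $b>3$. For $\varepsilon\in(0,1/2)$ and $1/r'=1/2+\varepsilon$, we have $\|Z(t,s)\|_{r'}\le C_\varepsilon\sigma\mu^{-1/2}R^{3/4+\varepsilon}$.

(iii) Under Assumption 3′, we have $\|Z(t,s)\|_r\le C\sigma\mu^{-1/2}R^{1/2}$.

*Proof.* Let $\ell=\lceil\sqrt R/\mu\rceil$, so that $1\le\mu\ell\le2\sqrt R$. Split $[s,t)$ into at most $2\sqrt R$ blocks $[s_j,s_{j+1})$ of length at most $\ell$. Put $\xi_j=U(s_{j+1},s_j)$, and put $\zeta_k=U(k,s_j)$ for $k\in[s_j,s_{j+1})$.

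Since $U(k+1,s_j)=\boldsymbol A_kU(k,s_j)+e_k$, we have within a block
$$\Phi(t,k+1)e_k=\Phi(t,k+1)U(k+1,s_j)-\Phi(t,k)U(k,s_j)-\mu\Phi(t,k+1)F_k\boldsymbol A_k\zeta_k .$$
Summing gives $Z(t,s)=\sum_j\Phi(t,s_{j+1})\xi_j-Y_t$, where
$$Y_s=0,\qquad Y_{k+1}=(I-\mu F_k)\boldsymbol A_kY_k+\mu F_k\boldsymbol A_k\zeta_k .$$
In an orthonormal eigenbasis of $F_k$, each coordinate of $Y_{k+1}$ is a convex combination of the corresponding coordinates of $\boldsymbol A_kY_k$ and $\boldsymbol A_k\zeta_k$. The weight of the second is at most $\mu$. Convexity of the square gives $\|Y_{k+1}\|^2\le\|Y_k\|^2+\mu\|\zeta_k\|^2$. Hence, pathwise,
$$\|Z(t,s)\|\le\sum_j\|\xi_j\|+\Big(\mu\sum_{k=s}^{t-1}\|\zeta_k\|^2\Big)^{1/2}.\tag{11}$$

(i) By (10), each $\xi_j$ and $\zeta_k$ has $L_r$ norm at most $C\sigma\ell^H$. Minkowski's inequality in $L_r$ and in $L_{r/2}$ bounds the $L_r$ norm of (11) by
$$C\sigma\ell^H\sqrt R\le C\sigma\mu^{-H}R^{(1+H)/2}.$$

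(ii) Here connectivity is used to remove the logarithm in (10). Let $l=\lceil\sqrt\ell\,\rceil$ and $h=\lceil l^{3/b}\rceil$. The matrices $\Pi-J$ multiply over adjacent windows. The counting bound for windows of length $h$ therefore gives
$$\mathbb E\|\Pi(k,k-l)-J\|\le2Kh^{-b}+\rho^{\lfloor l/h\rfloor/2}\le Cl^{-3},\tag{12}$$
where we used $b>3$.

We split each $U(k,i)$ with $k-i\le\ell$ as $U'+U''$. If $k-i\le l$, take $U''=0$. Otherwise, using $JU=JS$, take
$$U'=U(k,k-l)+JS(k-l,i),\qquad U''=\big(\Pi(k,k-l)-J\big)U(k-l,i).$$
By (10), (12), Hölder's inequality and $\|\Pi-J\|\le1$,
$$\|U'\|_2\le C\sigma\big(\sqrt l\log(2l)+\sqrt\ell\big)\le C\sigma\sqrt\ell,$$
$$\|U''\|_{r'}\le Cl^{-3\varepsilon}\sigma\sqrt\ell\log(2\ell)\le C_\varepsilon\sigma\ell^{1/2-\varepsilon}.$$

Apply this splitting to all $\xi_j$ and $\zeta_k$. The right side of (11) is subadditive in these vectors. As in (i), the parts $U'$ contribute at most $C\sigma\sqrt{R\ell}$ in $L_2$. For the parts $U''$, use $(\sum_k x_k^2)^{1/2}\le(\sum_k|x_k|^{r'})^{1/r'}$, which holds since $r'<2$. Their contribution in $L_{r'}$ is at most
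$$C_\varepsilon\sigma\ell^{1/2-\varepsilon}\Big[2\sqrt R+\sqrt\mu\,(R/\mu)^{1/2+\varepsilon}\Big]\le C_\varepsilon\sigma\sqrt\ell\,R^{1/2+\varepsilon},$$
because $\mu\ell\ge1$. Now use $\ell\le2\sqrt R/\mu$.

(iii) For $r\ge2$, Taylor's formula gives
$$\|x+e\|^r\le\|x\|^r+r\|x\|^{r-2}x^\top e+C\big(\|x\|^{r-2}\|e\|^2+\|e\|^r\big).$$
Apply it with $e=e_k$ and $x=(I-\mu F_k)\boldsymbol A_kZ(k,s)$. This $x$ is $\mathcal F_k$-measurable, so the linear term has mean zero. Also $\|x\|\le\|Z(k,s)\|$. Let $z=\max_{s\le k\le t}\|Z(k,s)\|_r$, which is finite. Summing over $k$ and using Hölder's inequality,
$$z^r\le C(t-s)(z^{r-2}\sigma^2+\sigma^r).$$
Thus $z\le\sigma$ or $z^2\le2C(t-s)\sigma^2$. Either inequality gives (iii). ∎

*Proof of Theorem 1.* Let $t_0=k$, and let $t_j=\max\{0,k-\lfloor2^j/\mu\rfloor\}$ for $j\ge1$. By (1),
$$\widetilde\Theta_k-\Phi(k,0)\widetilde\Theta_0=\sum_{j\ge0:\,t_j>0}\Phi(k,t_j)Z(t_j,t_{j+1}).$$
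In each term, $1+\mu(k-t_j)\ge2^j$ and $t_j-t_{j+1}\le2^{j+1}/\mu$.

In cases (i) and (iii) of Lemma 4, Hölder's inequality and Lemma 1 bound the $L_p$ norm of the $j$th term by
$$\|\Phi(k,t_j)\|_{1/\Delta}\,\|Z(t_j,t_{j+1})\|_r\le C\sigma\mu^{-H}2^{j(\nu-\Delta/\kappa)} .$$
This is summable by (2).

The remaining case is Assumption 3 with $r=2$ and $H=1/2$. Then (2) gives $1/2\ge\Delta>3\kappa/4\ge3/(2b)$, so $b>3$. Choose $\varepsilon\in(0,\Delta)$ with $3/4+\varepsilon<(\Delta-\varepsilon)/\kappa$. Apply Hölder's inequality with exponents $1/(\Delta-\varepsilon)$ and $r'$. By Lemmas 1 and 4(ii), the $j$th term is bounded by
$$C\sigma\mu^{-1/2}2^{j(3/4+\varepsilon-(\Delta-\varepsilon)/\kappa)},$$
which is again summable.

In all cases,
$$\|\widetilde\Theta_k-\Phi(k,0)\widetilde\Theta_0\|_p\le C(\mu\sigma_v+\gamma\sigma_w)\mu^{-H}.\tag{13}$$
Finally, $\|\Phi(k,0)\widetilde\Theta_0\|_p\le\|\Phi(k,0)\|_{1/\Delta}\|\widetilde\Theta_0\|_r$, and Lemma 1 gives (3). ∎

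## 5 Proof of Theorem 2

In the examples, the direction that a sensor cannot observe rotates slowly. The filter carries the error along with this direction and hardly reduces it.

**Construction.** Let $X$ be a random integer with $P(X=j)=2^{-j}$ for $j\ge1$. On $\{X=j\}$, put
$$T=\lceil2^{j/a}\rceil,\qquad B=\lceil2^{j/\min\{a,b\}}\rceil,\qquad w=w_j=\frac1{B\sqrt T}.$$
Then $w_j^{-2}\ge2^{j\kappa}$. Write $u(\psi)=(\cos\psi,\sin\psi)^\top$, and set
$$\psi_k^i=w(k+\chi_k^i),\qquad\varphi_k^i=u(\psi_k^i+\pi/2).$$
Thus $F_k^i=\frac12\varphi_k^i(\varphi_k^i)^\top$. The offsets $\chi_k^i$ and the weights are chosen as follows.

- If $b\ge a$, take any fixed connected network and $\chi_k^i\equiv0$. Here $B=T$.
- If $b<a$, take $n=3$, $\chi_k^1=0$, $\chi_k^2=B$ and $\chi_k^3=\mathrm{dist}(k,2B\mathbb Z)$. When $\chi_k^3=0$, the matrix $A_k$ replaces the values of sensors 1 and 3 by their mean. When $\chi_k^3=B$, it does the same for sensors 2 and 3. At other times $A_k=I$.

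In both cases $A_k$ mixes only sensors with equal angles $\psi_k^i$. Moreover $0\le w\chi_k^i\le1$ and $0\le\psi_{k+1}^i-\psi_k^i\le2w$.

**Assumptions 1 and 2.** Every window of length $2T$ contains $T$ disjoint pairs of regressors at angle $T^{-1/2}$. These are pairs $(\varphi_k^1,\varphi_{k+T}^1)$ in the first case and $(\varphi_k^1,\varphi_k^2)$ in the second. Each pair contributes to $G$ a matrix with least eigenvalue
$$\frac{1-\cos(T^{-1/2})}{2n}\ge\frac1{6nT}.$$
Since $P(2T>h)\le Ch^{-a}$, Assumption 2 holds with $\delta=1/(6n)$.

Assumption 1 is clear in the first case. In the second, every window of length $2B$ contains one averaging of each kind. On $\mathbf 1^\perp$ these are orthogonal projections onto two lines at angle $\pi/3$, so their product has norm $1/2$. Since $P(2B>h)\le Ch^{-b}$, Assumption 1 holds with $\rho=\eta=1/2$.

**Lemma 5.** Fix $j$ with $w\le\mu/16$. Let $g\ge0$ and
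$$x_{k+1}=(I-\mu F_k)\boldsymbol A_kx_k+g\,\mathbf 1\otimes u(w(k+1)),\qquad k\ge s .$$
Write $x_k^i=\alpha_k^iu(\psi_k^i)+\beta_k^iu(\psi_k^i+\pi/2)$, and put $\Sigma_k=\sum_i\alpha_k^i$ and $Q_k=\sum_i|\beta_k^i|$. Then, for $t\ge s$,
$$\sqrt n\,\|x_t\|+\frac{10\sqrt n\,w^2}{\mu}\sum_{k=s}^{t-1}\|x_k\|\ge\Sigma_s-\frac{Q_s}4+\frac{ng(t-s)}4.\tag{14}$$

*Proof.* Let $d=\psi_{k+1}^i-\psi_k^i$. Since $A_k$ mixes only sensors with equal angles,
$$\alpha_{k+1}^i=\cos d\,(A_k\alpha_k)^i+(1-\tfrac\mu2)\sin d\,(A_k\beta_k)^i+g\cos(w\chi_{k+1}^i),$$
$$\beta_{k+1}^i=-\sin d\,(A_k\alpha_k)^i+(1-\tfrac\mu2)\cos d\,(A_k\beta_k)^i-g\sin(w\chi_{k+1}^i).$$
The matrix $A_k$ preserves sums and does not increase the $\ell_1$ norm. We also have $\sum_i|\alpha_k^i|\le\sqrt n\|x_k\|$, $|\sin d|\le2w$, $1-\cos d\le2w^2$ and $\cos1>1/2$. Hence
$$\Sigma_{k+1}\ge\Sigma_k-2w^2\sqrt n\|x_k\|-2wQ_k+ng/2,$$
$$Q_{k+1}\le(1-\mu/2)Q_k+2w\sqrt n\|x_k\|+ng .$$
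Summing the second inequality gives
$$\sum_{k=s}^{t-1}Q_k\le\frac2\mu\Big(Q_s+2w\sqrt n\sum_{k=s}^{t-1}\|x_k\|+ng(t-s)\Big).$$
Substitute this into the sum of the first inequality. Then (14) follows from $4w/\mu\le1/4$, $\mu\le1$ and $\Sigma_t\le\sqrt n\|x_t\|$. ∎

*Proof of Theorem 2.* The drifts defined below do not depend on $\mu$ or $\gamma$. Given $\mu$ and $\gamma$, choose $j_0$ such that $w_j\le\mu/16$ for all $j\ge j_0$. In this proof $c$ may depend on $\mu$ and $\gamma$, but not on $j$.

*The case of Assumption 3.* On $\{X=j\}$, let
$$\omega_k=-g_j\,u(w_jk),\qquad g_j=j^{-1/p}\,2^{j/r}\,w_j^{1-H}.$$
A sum of $h$ consecutive vectors $u(wk)$ has norm at most $\min\{h,\pi/w\}\le\pi h^Hw^{H-1}$. Therefore
$$\mathbb E\Big\|\sum_{k=s+1}^{s+h}\omega_k\Big\|^r\le\pi^rh^{Hr}\sum_{j\ge1}j^{-r/p}.$$
The series converges because $r>p$, so Assumption 3 holds.

Suppose that $\sup_k\|\widetilde\Theta_k\|_p<\infty$. On $\{X=j\}$ the error is a deterministic sequence, which must then be bounded. It satisfies the recursion of Lemma 5 with $s=0$, $x_0=0$ and $g=\gamma g_j$. Dividing (14) by $t$, we find that for $j\ge j_0$,
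$$\liminf_{t\to\infty}\frac1t\sum_{k<t}\|\widetilde\Theta_k\|\ge c\,g_jw_j^{-2}\qquad\text{on }\{X=j\}.$$
Jensen's inequality and Fatou's lemma now give
$$\sup_k\mathbb E\|\widetilde\Theta_k\|^p\ge c\sum_{j\ge j_0}2^{-j}\big(g_jw_j^{-2}\big)^p\ge c\sum_{j\ge j_0}\frac{2^{jp(\nu\kappa-\Delta)}}j=\infty,$$
which is a contradiction.

*The case of Assumption 3′.* Let $\xi_k$ be i.i.d. $N(0,I_2)$ and independent of $X$. On $\{X=j\}$, let $\omega_k=-g_j\xi_k$ with $g_j=j^{-1/p}2^{j/r}$. Assumption 3′ holds with $\mathcal F_k=\sigma(X,\xi_1,\dots,\xi_k)$.

For $j\ge j_0$, apply Lemma 5 with $g=0$ and $x_s=\mathbf 1\otimes u(ws)$. Here $\Sigma_s\ge n/2$, $Q_s\le n$ and $\|x_k\|\le\sqrt n$. Thus
$$\|\Phi(t,s)(\mathbf 1\otimes u(ws))\|\ge\sqrt n/8\qquad\text{for }0\le t-s\le\mu/(80w^2).$$
Given $X=j$, the error $\widetilde\Theta_t=\gamma g_j\sum_{s=1}^t\Phi(t,s)(\mathbf 1\otimes\xi_s)$ is centered Gaussian. By the last display, its second moment is at least $cg_j^2w_j^{-2}$ for all large $t$.

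Every centered Gaussian vector $Y$ satisfies $\|Y\|_4^4\le3\|Y\|_2^4$. Hölder's inequality then gives
$$\|Y\|_p\ge\|Y\|_1\ge\|Y\|_2/\sqrt3.\tag{15}$$
By Fatou's lemma,
$$\liminf_{t\to\infty}\mathbb E\|\widetilde\Theta_t\|^p\ge c\sum_{j\ge j_0}2^{-j}(g_j/w_j)^p\ge c\sum_{j\ge j_0}\frac{2^{jp(\kappa/2-\Delta)}}j=\infty .$$
∎

## 6 Proofs of Theorem 3 and Corollary 1

Both proofs use the fact that an unexcited direction is not forgotten.

**Lemma 6.** Let the weights be doubly stochastic, and suppose that $\lambda_{\min}(G(t,s))<1/4$. Then there is a unit vector $u\in\mathbb R^m$ such that $x=n^{-1/2}\mathbf 1\otimes u$ satisfies $\|\Phi(t,k)x\|\ge1/2$ for all $s\le k\le t$.

*Proof.* Choose $u$ with $u^\top G(t,s)u<1/4$, and put $z_j=\boldsymbol A_j\Phi(j,k)x$. Inequality (6) did not use connectivity, and it gives $\mu\sum_{j=k}^{t-1}z_j^\top F_jz_j\le1$. Since $x^\top\boldsymbol A_j=x^\top$, the Cauchy–Schwarz inequality yields
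$$x^\top\Phi(t,k)x=1-\mu\sum_{j=k}^{t-1}x^\top F_jz_j\ge1-\big(\mu\,u^\top G(t,s)u\big)^{1/2}\ge\frac12 .$$
∎

*Proof of Theorem 3.* In the random walk test, $\widetilde\Theta_t=-\sum_{k=1}^t\Phi(t,k)(\mathbf 1\otimes\omega_k)$. Given the weights and regressors, this vector is centered Gaussian. By Lemma 6, its conditional second moment is at least $(t-s)/4$ on the event $\{\lambda_{\min}(G(t,s))<1/4\}$. By (15),
$$\mathbb E\|\widetilde\Theta_t\|^p\ge c\,(t-s)^{p/2}\,P\big(\lambda_{\min}(G(t,s))<1/4\big).$$
This proves the first assertion, and with it (iii)⇒(i).

For (i)⇒(ii), choose $a$ and $b$ so large that (2) holds, and apply Theorem 1. For (ii)⇒(iii), note that the random walk test satisfies Assumption 3 with $H=1/2$ for every $r$. ∎

*Proof of Corollary 1.* We first derive exponential stability, in the manner of [3, 6]. Fix $i$ and a deterministic unit vector $x$. For $j\ge i$, the vector $x_j=\Phi(jh+1,ih+1)x$ is $\mathcal F_{jh}$-measurable. Take conditional expectations in (5) and use $(1+h)\lambda_j\le h$. This gives a constant $c_1\in(0,1]$, independent of $\mu$, such that
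$$\mathbb E\big[\|x_{j+1}\|^2\mid\mathcal F_{jh}\big]\le e^{-c_1\mu\lambda_j}\|x_j\|^2 .$$
With $\Lambda=\sum_{j=i}^{i+N-1}\lambda_j$, iteration gives $\mathbb E[e^{c_1\mu\Lambda}\|x_{i+N}\|^2]\le1$.

Since $\lambda_j\le h/(1+h)$, we have $e^{-(1+h)\lambda_j}\le1-\lambda_j$. The Cauchy–Schwarz and Jensen inequalities and (4) therefore give
$$\mathbb E\|x_{i+N}\|\le\big(\mathbb Ee^{-c_1\mu\Lambda}\big)^{1/2}\le(M\lambda^N)^{c_1\mu/(2+2h)} .$$
Sum over an orthonormal basis of vectors $x$, and discard the incomplete windows at the two ends of $[s,t)$. We obtain
$$\mathbb E\|\Phi(t,s)\|\le Ce^{-c\mu(t-s)},\qquad \mu\in(0,1].\tag{16}$$

Now apply (16) and Lemma 6 to the product formed from the same regressors with $\mu=1$. They give
$$P\big(\lambda_{\min}(G(t,s))<1/4\big)\le2Ce^{-c(t-s)} .$$
So Assumptions 1 and 2 hold for all $a$ and $b$, and (13) holds for every $p<r$. Finally, (16), the bound $\|\Phi\|\le1$ and Hölder's inequality give $\|\Phi(k,0)\widetilde\Theta_0\|_p\le Ce^{-c\Delta\mu k}\|\widetilde\Theta_0\|_r$. ∎

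## 7 Concluding remarks

The tracking order $\sqrt\mu+\gamma/\sqrt\mu$ of DLMS does not require exponential stability. For doubly stochastic weights with self-weights bounded below, and for $\mathcal M_r$ or martingale disturbances with $r\ge2$, it holds under polynomial tail bounds on the gaps in excitation and connectivity. Condition (2) gives the exact range of exponents for which this is guaranteed.

Some questions remain. The threshold is a worst-case statement, and the examples that attain it are non-ergodic and two-dimensional, so smaller exponents may suffice for a particular process. We have not optimized the dependence of the constants on the number of sensors. It would also be of interest to find the corresponding thresholds for weights that are only row-stochastic, and for least squares or Kalman-type filters.
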